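# Exact Transfer of Hyperparameters across Architectures: Training Determines a ReLU Network's Graph up to Fractional Isomorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameters tuned on one network can be reused on another when the two train alike. Under the maximal update parameterization this happens across widths, because all widths approach the same dynamics. Across graph topologies, existing rules match only a statistic of the first gradient step. We determine when two topologies share their entire training dynamics. Our setting is one-pass training of infinitely wide ReLU networks on arbitrary directed acyclic graphs, with a variance for each edge and a learning-rate multiplier for each vertex. Two such networks have the same loss curves if and only if their weighted graphs are fractionally isomorphic, a condition that color refinement decides without training. If it holds, they agree on every task, at every step and every learning rate. If it fails, then after as many steps as they have vertices, their validation losses differ on almost every task of sufficient input and output dimension. This number of steps is optimal up to a constant factor, so no test based on a fixed number of initial steps can certify transfer.

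## 1 Introduction

Tuning a large model is expensive, so one would like to tune a small model and keep the result. The maximal update parameterization ($\mu$P) makes this possible across widths (Yang & Hu, 2021; Yang et al., 2022). Wide networks approach a common limit, so the whole curve of loss against learning rate carries over.

**Transfer across topologies** is the natural next goal. Chen et al. (2024) pursued it for networks on directed acyclic graphs (DAGs). They scale each variance by an in-degree, and scale the learning rate by $(\sum_p L_p^3)^{-1/2}$, where $L_p$ is the depth of an input-output path $p$. Their rule and its successors equalize the size of the first update. They do not say whether the networks then train alike, and Chen et al. list training beyond the first step as a limitation.

**Comparison of topologies** raises the same issue. Chen et al. observed that rescaling hyperparameters changes benchmark rankings and makes architectures harder to tell apart. This leads to a basic question: *which differences between two graphs can be removed by choosing hyperparameters, and which will training always detect?*

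We answer this question for infinitely wide ReLU networks with enough outputs. Our contributions are:

- We prove that two architectures have the same training dynamics **if and only if** they are fractionally isomorphic (§3.2). The main work is the converse, which recovers the graph structure from the validation loss alone.
- We show that the classification is stable under perturbations of the architecture (§3.3), and derive a consequence for rankings (§3.4).
- For every $T$, we construct two DAGs with identical path statistics that agree exactly for $T$ steps and later differ (§4).

## 2 Related Works

### 2.1 Hyperparameter Transfer

Transfer across width has been analyzed by Hayou (2025) and Wen et al. (2026), among others. Ma et al. (2026) construct widened networks whose training is equivalent to that of a narrower one. Across depth and topology, Jelassi et al. (2023), Chen et al. (2024), Wu et al. (2026) and Zhang et al. (2026) derive learning-rate laws from the first step. The last of these works relies on closure assumptions and leaves the connection to full training open. We know of no earlier necessary and sufficient condition for transfer between topologies.

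### 2.2 Infinite-width Dynamics

We take the infinite-width limit from Tensor Programs (Yang, 2020). The resulting equations are the DAG form of the dynamical mean field theory of Bordelon & Pehlevan (2022). Altrock & Dereich (2026) construct the limit on general DAGs for differentiable activations. These works compute the dynamics from the graph. We solve the inverse problem.

### 2.3 Color Refinement and Identifiability

Fractional isomorphism is equivalent to indistinguishability by color refinement, the one-dimensional Weisfeiler–Leman test (Tinhofer, 1986; Ramana et al., 1994). Grohe et al. (2014) treat weighted matrices of different sizes. The same test describes the power of graph neural networks (Morris et al., 2019; Xu et al., 2019), and our sufficiency proof follows that pattern. The converses in that literature are free to design the message functions. Here gradient descent fixes those functions, and only the data can be chosen.

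Rolnick & Kording (2020) recover the weights of a finite ReLU network from the kinks of its function. We also exploit kinks, namely the corner on the diagonal of the gate kernel, familiar from Cho & Saul (2009). In our limit, individual neurons and weights are invisible.

## 3 Methods

The argument has three parts.

1. At infinite width, training passes messages forward and backward along the DAG. It therefore sees no more than color refinement does.
2. A small gradient step flips a small fraction of the ReLU gates at each vertex. This fraction is a sum of square roots, whose branch points label the vertex.
3. Square roots with different branch points are linearly independent. Each further step therefore refines the labels, until they form a stable coloring.

### 3.1 Definition of DAG Networks

Consider a DAG with input vertex $0$, output vertex $*$, and a set $V$ of $N\ge1$ hidden vertices. Every hidden vertex lies on a path from $0$ to $*$, and there is no edge $0\to *$. With $\sigma(t)=\sqrt2\max(t,0)$, the network maps $x\in\mathbb R^d$ to

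$$
z_v=W_{0v}x+\sum_{u\in V}W_{uv}\,\sigma(z_u)\in\mathbb R^n,\qquad f=\frac1{Nn}\sum_{v\in V}W_{v*}\,\sigma(z_v)\in\mathbb R^k .
$$

The initial weights are independent centered Gaussians. Their variances and learning rates have the $\mu$P dependence on $n$:

| Edge | Variance | Learning rate |
|---|---|---|
| $0\to v$ | $p_{0v}$ | $\eta Nn\,\lambda_v\,p_{0v}$ |
| $u\to v$ | $p_{uv}/n$ | $\eta N\,\lambda_v\,p_{uv}$ |
| $v\to *$ | $w_v$ | $\eta Nn\,\lambda_*\,w_v$ |

The numbers $p$ and $w$ are positive on edges and zero elsewhere. We require $p_{0v}+\sum_u p_{uv}=1$, which is the information flow condition of Chen et al. (2024). The multipliers $\lambda_v>0$ and $\lambda_*\ge0$ are arbitrary, except that the vertices whose only parent is $0$ share one value $\lambda_{\rm in}$. An **architecture** $G$ is the graph together with these numbers.

The **in-degree scheme** with multiplier $c>0$ is the choice

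$$
p_{uv}=\frac1{\deg v},\qquad w_v=\frac{N^2}{\deg *},\qquad \lambda_v=\frac{c\deg v}{N},\qquad \lambda_*=\frac{c\deg *}{N},
$$

where $\deg$ is the in-degree and the first two formulas apply on edges. This is the initialization derived by Chen et al. (2024, Appendix A), with one learning rate $c\eta$ for all hidden matrices.

A **stream** consists of batches $0,\dots,T$, each of $b$ samples $(x_i,y_i)$, with linearly independent inputs. Any sequence of data becomes a stream once each input is given an arbitrarily small private coordinate. Let $f_i$ be the prediction on a sample of batch $t$ after $t$ steps. The next gradient step is taken on

$$
\mathcal L_t=\tfrac12\sum_{i\in\text{batch }t}|f_i-y_i|^2 .
$$

Thus $\mathcal L_T$ is a validation loss. The predictions have deterministic almost sure limits as $n\to\infty$ (Appendix A). All results below concern these limits.

### 3.2 Topologies with the Same Training Dynamics

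Let $G,G'$ be two architectures and put $U=V\sqcup V'$. For functions on $U$, define

$$
(P\phi)_v=\sum_{u\in U} p_{uv}\phi_u,\qquad (P^\top\phi)_u=\sum_{v\in U} p_{uv}\phi_v .
$$

We call $G$ and $G'$ **fractionally isomorphic**, written $G\equiv G'$, if $\lambda_*=\lambda_*'$ and $U$ has a partition such that, for every class $B$:

- **(E1)** $|B\cap V|/N=|B\cap V'|/N'$.
- **(E2)** The functions $\lambda$, $w$, $P1_B$ and $P^\top1_B$ are constant on every class.

To test this, color the vertices by $(\lambda,w)$, split classes until (E2) holds, and check (E1). This is color refinement, and it takes polynomial time.

**Theorem 1 (Classification).** *The following are equivalent.*

1. *$G\equiv G'$.*
2. *All predictions of $G$ and $G'$ agree, for all $d,k,b,T$, every stream and every $\eta>0$.*
3. *For some $\eta>0$ and some*
$$T\ge N+N',\qquad b\ge3,\qquad k\ge3(N+N'),\qquad d>b(T+1),$$
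*the equality $\mathcal L_T=\mathcal L_T'$ holds on a set of streams of positive Lebesgue measure.*

So either every learning rate transfers exactly, including the optimal one, or a single random task separates the two networks with probability one. A rescaling of $\eta$ can be absorbed into the multipliers. The theorem therefore covers every rule for choosing the hyperparameters of §3.1. We prove $1\Rightarrow2$ in Appendix B and $3\Rightarrow1$ in Appendix C. The implication $2\Rightarrow3$ is immediate.

**Corollary 2 (In-degree initialization).** *Give two DAGs the in-degree scheme with multipliers $c$ and $c'$. They have the same training dynamics if and only if $c=c'$ and ordinary color refinement, with $0$ and $*$ marked, does not distinguish the directed graphs.*

The proof is in Appendix D.

### 3.3 Approximate Transfer

Let $\nu$ put mass $1/N$ on each vertex of $V$ and $1/N'$ on each vertex of $V'$. Given any partition of $U$, let $\operatorname{osc}\phi$ be the $L^1(\nu)$ distance from $\phi$ to the functions constant on classes. The **defect** of the partition is

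$$
\delta=|\lambda_*-\lambda_*'|+\operatorname{osc}\lambda+\operatorname{osc}w+\sum_B\Big(\operatorname{osc}P1_B+\operatorname{osc}P^\top1_B+|\nu(B\cap V)-\nu(B\cap V')|\Big).
$$

Some partition has $\delta=0$ exactly when $G\equiv G'$.

**Theorem 3 (Stability).** *Suppose that every path contains at most $L$ hidden vertices, and that $\eta,\lambda,\lambda_*,\lambda_*',w$ and $P^\top1$ are at most $M$. Then all predictions of $G$ and $G'$ differ by at most $C\delta$, where $C$ depends only on the stream, $L$ and $M$.*

In particular, the best $\eta\in[0,M]$ for $G$ gives $G'$ a validation loss within $O(\delta)$ of its own best, however large the graphs are. The proof is in Appendix B.

For graphs of bounded size the converse is also stable. Restrict the nonzero $p,w,\lambda_v$ to $[1/M,M]$ and $\lambda_*$ to $[0,M]$. Fix $\eta$ and a compact set of streams of positive measure, with dimensions as in Theorem 1(3). The least defect and the largest value of $|\mathcal L_T-\mathcal L_T'|$ on this set are continuous functions of $(G,G')$ on a compact space. By Theorem 1 they have the same zeros, so one tends to zero exactly when the other does.

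### 3.4 Implications on Architecture Design

Fractionally isomorphic candidates are duplicates at large width, and a search needs to train only one of them. No further pruning is valid for all tasks, even after tuning.

**Corollary 4 (Rankings).** *Take finitely many architectures, no two of which become fractionally isomorphic after rescaling their learning rates. Take dimensions as in Theorem 1(3) for every pair, and tune each architecture over a finite grid of positive learning rates. Then each architecture has the strictly smallest tuned validation loss on a nonempty open set of streams.*

The proof, in Appendix D, constructs these streams. It says nothing about rankings on a particular natural dataset.

## 4 Examples

### 4.1 Different Path Counts, Identical Training

Take $L$ layers of $m$ vertices. Join the input to the first layer and the last layer to the output. Join consecutive layers by arbitrary $\Delta$-regular bipartite graphs, with $p_{uv}=1/\Delta$. Let $\lambda$ and $w$ depend only on the layer. The partition into layers shows that this network is fractionally isomorphic to the MLP with the same $\lambda,\lambda_*,w$.

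At fixed $m$, exact transfer therefore scales the hidden learning rates by $1/\Delta$ and leaves the others unchanged. The path-sum rule would scale by $\Delta^{-(L-1)/2}$.

### 4.2 Identical Early Training, Different Later Training

**Proposition 5.** *For every $T\ge1$ there are two DAGs, each with $8T+8$ hidden vertices and the in-degree scheme with $c=1$, with the following properties. They have the same number of paths, all of the same depth. Their predictions agree through $T$ steps, on every stream and at every learning rate. They are not fractionally isomorphic.*

By Theorem 1, almost every task of sufficient dimension separates them after $16T+16$ steps. The linear horizon in Theorem 1 is thus optimal up to a constant factor. The construction is in Appendix D.

## 5 Conclusion

The training dynamics of a wide ReLU network determine its weighted graph up to fractional isomorphism, and no further. This identifies all pairs of architectures between which transfer is exact.

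The result has four limitations. 1) The converse needs an output dimension linear in the number of vertices. For scalar outputs we prove only sufficiency. 2) Width tends to infinity first, and inputs are linearly independent. 3) We do not cover identity skip connections, convolutions, normalization, or unrestricted per-edge learning rates. 4) Networks with different dynamics may still have similar optimal learning rates on a given task.

## References

- F. Altrock, S. Dereich. Maximal-update limits of neural networks: operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452, 2026.
- B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.
- W. Chen, J. Wu, Z. Wang, B. Hanin. Principled architecture-aware scaling of hyperparameters. ICLR, 2024.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
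- M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. ESA, 2014.
- S. Hayou. A proof of learning rate transfer under $\mu$P. Preprint, 2025.
- S. Jelassi et al. Depth dependence of $\mu$P learning rates in ReLU MLPs. arXiv:2305.07810, 2023.
- Y. Ma et al. $\mu$pscaling small models: principled warm starts and hyperparameter transfer. arXiv:2602.10545, 2026.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
- M. Ramana, E. Scheinerman, D. Ullman. Fractional isomorphism of graphs. Discrete Mathematics 132, 1994.
- D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.
- G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. Computing 36, 1986.
- G. Wen et al. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.
- S. Wu et al. Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494, 2026.
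- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
- G. Yang. Tensor Programs III: neural matrix laws. arXiv:2009.10685, 2020.
- G. Yang, E. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. ICML, 2021.
- G. Yang et al. Tensor Programs V: tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466, 2022.
- H. Zhang et al. A unified merge calculus for learning-rate scaling on neural computation graphs. arXiv:2612.11518, 2026.

## A Infinite-width Dynamics on a DAG

Write $j\prec i$ if sample $j$ belongs to an earlier batch than sample $i$. A single neuron is described by four matrices indexed by samples:

- covariances $K\succ0$ and $\tilde K\succeq0$;
- a matrix $A(i,j)$ supported on $j\prec i$;
- a matrix $\tilde A(i,j)$ supported on $j\prec i$ or $j=i$.

Draw $\hat z\sim\mathcal N(0,K)$ and $\hat\xi\sim\mathcal N(0,\tilde K)$ independently, and define recursively

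$$
z_i=\hat z_i+\sum_jA(i,j)g_j,\qquad g_i=\sigma'(z_i)\Big(\hat\xi_i+\sum_j\tilde A(i,j)\sigma(z_j)\Big). \tag{1}
$$

Its **messages** are

$$
\Phi(i,j)=\mathbb E\,\sigma(z_i)\sigma(z_j),\qquad \tilde\Phi(i,j)=\mathbb E\,g_ig_j,\qquad D(i,j)=\mathbb E\,\sigma'(z_i)\sigma'(z_j),
$$

together with two responses. The response $R(i,j)$ is the derivative of $\mathbb E\sigma(z_i)$ in the mean of $\hat\xi_j$. The response $\tilde R(i,j)$ is the derivative of $\mathbb Eg_i$ in the mean of $\hat z_j$. Both are evaluated at mean zero.

**Lemma A.1.**

*(a) Given $\hat\xi$, the vector $z$ has a positive density. We have $\Phi\succ0$ and $D(i,j)>0$. If $\tilde K$ has positive diagonal, then $\tilde\Phi\succ0$.*

*(b) The messages are locally Lipschitz in $(K,\tilde K,A,\tilde A)$.*

*(c) If $\tilde K=FF^\top$, the messages are real analytic in $(K,F,A,\tilde A)$.*

*Proof.* Given $\hat\xi$, the map $z\mapsto\hat z=z-Ag$ is a triangular bijection. On each orthant of $z$ it is affine with determinant one. So the conditional density of $z$ is the density of $\hat z$ evaluated at $z-Ag$. This proves the claims about $\Phi$ and $D$. On the event that $z_i$ is the only positive coordinate, $g$ is a multiple of the $i$-th basis vector. The multiple is almost surely nonzero if $\tilde K(i,i)>0$. This proves (a).

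Include the two means among the parameters. Given $\hat\xi$, each expectation above is a sum over orthants of integrals of a polynomial against this Gaussian density. It is smooth in the parameters and in $\hat\xi$. Its derivatives grow polynomially in $\hat\xi$, locally uniformly in the parameters. For such a function $\psi$, Gaussian interpolation along a segment $\tilde K_s$ gives

$$
\frac{d}{ds}\mathbb E\psi(\hat\xi)=\tfrac12\operatorname{tr}\Big(\frac{d\tilde K_s}{ds}\,\mathbb E\nabla^2\psi(\hat\xi)\Big).
$$

This proves (b).

For (c), write the centered part of $\hat\xi$ as $F\gamma$ with $\gamma$ standard normal. On each orthant of $z$, the joint density of $(z,\gamma)$ is a nondegenerate Gaussian density with analytic coefficients. The regions of integration are fixed. By dominated convergence, the integrals extend holomorphically to nearby complex parameters. ∎

From now on, each matrix entry is a function of the vertex. Products of such functions are pointwise, and $p_0=(p_{0v})_v$.

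**Proposition A.2.** *On every stream, the predictions converge almost surely to the solution of the following equations, where each vertex carries a copy of (1):*

$$
\begin{aligned}
K(i,j)&=p_0\langle x_i,x_j\rangle+P\Phi(i,j),\\
A(i,j)&=\lambda K(i,j)+PR(i,j)\qquad(j\prec i),\\
\tilde K(i,j)&=w\langle r_i,r_j\rangle+P^\top\tilde\Phi(i,j),\\
\tilde A(i,j)&=1_{j\prec i}\big(\lambda_*w\langle r_i,r_j\rangle+P^\top[\lambda\tilde\Phi(i,j)]\big)+P^\top\tilde R(i,j),\\
f_i&=\frac1N\sum_{v\in V}w_v\sum_{j\prec i}\big(R_v(i,j)+\lambda_*\Phi_v(i,j)\big)r_j,\qquad r_i=\eta(y_i-f_i).
\end{aligned}\tag{2}
$$

We call $r_i$ the **residual**. The equations are solved batch by batch, first in topological order and then in reverse. Each $K_v$ is a convex combination of positive definite matrices, so Lemma A.1 applies throughout. A sample with zero residual has $g_i=0$ and does not affect the other samples.

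*Proof.* We use the following result (Yang, 2020, Theorem 2.10 and Remark 2.12). Consider a finite program that starts from Gaussian vectors with i.i.d. coordinates and independent matrices $W$ with i.i.d. $\mathcal N(0,s_W/n)$ entries. It applies these matrices, their transposes, and polynomially bounded coordinatewise maps. Then coordinate averages of polynomially bounded functions converge almost surely to expectations over variables $Z$, one for each vector. Coordinatewise maps act directly on these variables, and

$$
Z^{Wx}=\hat Z^{Wx}+s_W\sum_y Z^y\,\mathbb E\frac{\partial Z^x}{\partial\hat Z^{W^\top y}} .
$$

The sum runs over earlier products $W^\top y$, and the expected derivatives are defined by Gaussian integration by parts. The $\hat Z$ are centered Gaussians with $\mathbb E\hat Z^{Wx}\hat Z^{Wx'}=s_W\mathbb EZ^xZ^{x'}$. The families belonging to different matrices, to a matrix and its transpose, and to the initial vectors are independent.

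At finite width, put $g_{v,i}=Nn\,(\partial f_i/\partial z_v)^\top r_i$. Sample $j$ changes $W_{0v}$, $W_{uv}$ and $W_{v*}$ by

$$
\lambda_vp_{0v}\,g_{v,j}x_j^\top,\qquad \tfrac1n\lambda_vp_{uv}\,g_{v,j}\sigma(z_{u,j})^\top,\qquad \lambda_*w_v\,r_j\sigma(z_{v,j})^\top .
$$

Expand each trained matrix as its initial value plus these terms. Replace all residuals and normalized inner products by their values from (2). This gives a program of the stated kind.

Let $\hat z_{v,i}$ and $\hat\xi_{v,i}$ be the sums of the Gaussian terms arriving at $v$ in the forward and backward passes. Their covariances are $K_v$ and $\tilde K_v$. The variables at $v$ depend on the individual Gaussian terms only through these sums, so the expected derivatives are $R_v$ and $\tilde R_v$. For a singular covariance, integration by parts fixes the coefficients up to a linear relation among the $Z^y$, which does not change the sum. Integration by parts also gives $\frac1nW_{v*}\sigma(z_{v,i})\to w_v\sum_jR_v(i,j)r_j$ for the initial readout. By induction, the program has the limit (1)–(2).

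It remains to compare each actual vector with its program version. We show inductively that their difference has norm $o(\sqrt n)$ almost surely. The initial hidden matrices have bounded operator norms and $\sigma$ is Lipschitz. Convergence of the vectors gives convergence of inner products and residuals.

Only multiplication by $\sigma'(z)$ needs an argument. Let $\bar z$ be the program version of $z$. For any $\alpha>0$, the fraction of coordinates at which their signs differ is at most

$$
\tfrac1n\#\{\ell:|\bar z_\ell|\le\alpha\}+\frac{|z-\bar z|^2}{n\alpha^2}.
$$

By Lemma A.1(a), this tends to zero as $n\to\infty$ and then $\alpha\to0$. The program's vectors have bounded empirical fourth moments, so Cauchy–Schwarz completes the induction. ∎

## B From the Graph to the Dynamics (for §3.2 and §3.3)

*Proof of Theorem 3.* Constants depend only on the stream, $L$ and $M$.

First, the parameters $(K,\tilde K,A,\tilde A)$ of all vertices lie in a fixed compact set on which $K\succ0$. To see this, induct over batches, and within a batch over at most $L$ forward and $L$ backward levels. By Lemma A.1, a compact set of parameters yields a compact set of messages on which $\Phi\succ0$. The next $K$ lies in the convex hull of these matrices and the input Gram matrix. The other expressions in (2) have bounded total weight.

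Each message entry is Lipschitz on this compact set. Extend it to a bounded, globally Lipschitz function of the parameter entries on which it depends.

Call a function $\phi$ on $U$ *tame* if $\|\phi\|_\infty=O(1)$ and $\operatorname{osc}\phi=O(\delta)$. Sums, products and bounded Lipschitz functions of tame functions are tame. Let $\bar\phi=\sum_B\bar\phi_B1_B$ consist of the weighted class medians of $\phi$. Then $\|\phi-\bar\phi\|_{L^1(\nu)}=\operatorname{osc}\phi$ and $\|\bar\phi\|_\infty\le\|\phi\|_\infty$. On $L^1(\nu)$, the norms of $P$ and $P^\top$ are at most $M$ and $1$. Hence

$$
\operatorname{osc}P\phi\le M\operatorname{osc}\phi+\delta\|\phi\|_\infty,\qquad \operatorname{osc}P^\top\phi\le\operatorname{osc}\phi+\delta\|\phi\|_\infty,
$$

$$
\Big|\int_V\phi\,d\nu-\int_{V'}\phi\,d\nu\Big|\le\operatorname{osc}\phi+\delta\|\phi\|_\infty. \tag{3}
$$

The functions $\lambda$, $w$ and $p_0=1-P1$ are tame. So is any bounded function that is constant on $V$ and on $V'$, with values $O(\delta)$ apart. This includes $\lambda_*$.

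Suppose that all messages and residuals from earlier batches are tame. The new forward messages depend on one another only through $P$. They are therefore obtained by iterating the extended equations $L$ times from zero, and so they are tame. By (3), the new predictions differ by $O(\delta)$, so the new residuals are tame. The same argument with $P^\top$ handles the backward messages. ∎

Taking $\delta=0$ proves $1\Rightarrow2$ in Theorem 1.

## C From the Dynamics to the Graph (for §3.2)

Assume statement 3 of Theorem 1.

### C.1 Prescribing the Residuals

Let $\Omega$ be the set of streams on which no residual of either network vanishes. Build a stream one sample at a time. The input must avoid a subspace of codimension at least two, and the label must then avoid at most two points of $\mathbb R^k$. An open set with connected projection and connected fibers is connected. So $\Omega$ is open, connected and of full measure.

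On $\Omega$, Lemma A.1(a) gives $\tilde\Phi_v\succ0$ by backward induction. We can factor $\tilde K_v=F_vF_v^\top$ using the blocks $\sqrt{w_v}\,r^\top$ and $\sqrt{p_{vu}}\,\tilde\Phi_u^{1/2}$, where $r$ has columns $r_i$. By Lemma A.1(c) and induction, the messages and predictions are analytic on $\Omega$.

Thus $\mathcal L_T=\mathcal L_T'$ on $\Omega$, and by continuity on all streams. Varying the last labels shows that the last predictions agree. Initial batches with zero labels have zero residuals, so the predictions also agree after any smaller number of steps. Finally, we may choose the labels successively as $y_i=f_i+r_i/\eta$. We obtain:

$(\star)$ *For any prescribed residuals, the two networks make the same predictions through $N+N'$ steps.*

By setting the extra residuals to zero, we may use batches of size three.

### C.2 Signatures of Vertices

A **history** $H$ of length $t$ consists of $t$ batches of three inputs, with residuals $r_j=h_je_j$. Here $h_j>0$ and the $e_j$ are orthonormal.

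Along a history, $\tilde K$ is diagonal and $\tilde A=0$. Indeed, suppose this holds at a vertex through the batch of sample $i$. Whatever the mean of $\hat z$, the variable $\hat\xi_i$ is centered and independent of $z_i$ and all other $g_j$ up to that batch. So $\tilde\Phi$ is diagonal and $\tilde R=0$ at that vertex. Equation (2) then propagates the claim backward from the output. Consequently,

$$
g_j=\sigma'(z_j)\hat\xi_j,\qquad R(i,j)=\frac{\mathbb E[\sigma(z_i)\hat\xi_j]}{\mathbb E\hat\xi_j^2}. \tag{4}
$$

If $j$ lies in the batch immediately before that of $i$, differentiating (1) gives

$$
R(i,j)=D(i,j)A(i,j). \tag{5}
$$

Let $x,y$ be inputs in the batch following $H$, where we allow $x=y$. Since $P$ is nilpotent, the following equations define functions on $U$:

$$
\begin{aligned}
\chi(x)&=p_0+P[D(x,x)\chi(x)],\\
\Gamma(x)&=w+P^\top[D(x,x)\Gamma(x)],\\
\Theta(x,y)&=\lambda K(x,y)+P[D(x,y)\Theta(x,y)],\\
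m(x,y)&=P[D(x,x)m(x,y)+2D(x,y)\Theta(x,y)^2\Gamma(y)].
\end{aligned}\tag{6}
$$

The functions $\chi(x)$, $\Gamma(x)$ and $\Theta(x,x)$ are positive, and $m\ge0$. If $x$ receives a residual of length $h$ in a new orthogonal direction, then (2) shows that its $\hat\xi$ has variance $h^2\Gamma(x)$.

The **signature** of a vertex is its pair of values

$$
a(x,y)=\frac{m(x,y)}{\chi(x)},\qquad S(x,y)=\frac{2\Theta(x,y)^2\Gamma(y)}{\chi(x)} .
$$

These depend only on the Gram matrix of the distinct inputs and on $h=(h_j)$. As in §C.1, they are analytic on the convex set where the Gram matrix is positive definite and $h>0$. By Lemma A.1(b), they are continuous up to $h\ge0$.

Write $u\sim_tu'$ if $u,u'\in U$ have equal signatures for all histories of length $t$ and all $x\ne y$. Letting the last three $h_j$ tend to zero shows that $\sim_{t+1}$ refines $\sim_t$.

### C.3 Gate Flips under a Small Step

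Fix a history $H$. Append a batch $x_1,x_2,x_3$ with residuals $\varepsilon\beta_le_l$ in three new orthonormal directions, where $\beta_l\ge0$. Then present

$$
x_{i'}=x_i+\varepsilon s_iq_i\qquad(i=1,2).
$$

Here $s_i>0$, and $q_1,q_2$ are orthonormal and orthogonal to all earlier inputs.

Let $\tau\in\{0,1\}^3$ denote a value of the gates $(1_{z_l>0})_{l=1,2,3}$. At each vertex, let $\rho^\tau$ be the density of $z_1$ at zero, restricted to the event that gates 2 and 3 equal $\tau_2$ and $\tau_3$. Using the signatures after $H$, put

$$
\omega^\tau_l=a(x_1,x_l)+\tau_lS(x_1,x_l),\qquad c^\tau=\rho^\tau\sqrt{\frac{2\chi(x_1)}\pi},\qquad J^\tau=c^\tau\sqrt{s_1^2+\sum_{l=1}^3\beta_l^2\omega_l^\tau}.
$$

Neither $\omega^\tau$ nor $c^\tau$ depends on $\varepsilon$, $s$ or $\beta$.

**Lemma C.1.** *As $\varepsilon\downarrow0$, replacing indices $1,2$ by $1',2'$ changes entries of $K$ and $\Phi$ by $o(\varepsilon)$. Moreover, up to $o(\varepsilon)$,*

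$$
\begin{aligned}
D(1',1')-D(1,1)&=\varepsilon\sum_\tau(-1)^{\tau_1}J^\tau,\\
D(1',1)-D(1,1)&=-\varepsilon\sum_{\tau:\,\tau_1=1}J^\tau,\\
D(1',2')-D(1,2)&=\varepsilon\sum_{\tau:\,\tau_2=1}(-1)^{\tau_1}J^\tau+\varepsilon E,\\
D(2',2')-D(2,2)&=\varepsilon E',
\end{aligned}
$$

*where $E$ and $E'$ do not depend on $s_1$ or $\varepsilon$.*

*Proof.* At a given vertex, let $X$ collect $\hat z_j,\hat\xi_j$ for $j\in H$, together with $\hat z_1,\hat z_2,\hat z_3$. Its law does not depend on $\varepsilon$, and it determines every unprimed $z_j$. For $l=1,2,3$, write $\hat\xi_l=\varepsilon\beta_l\sqrt{\Gamma(x_l)}\,\gamma_l$.

*Step 1: displacement.* We prove in topological order that, for $i=1,2$, we have $A(i',l)\to\Theta(x_i,x_l)$ and

$$
|z_{i'}-z_i-\varepsilon\zeta_i|\le o(\varepsilon)|Y|, \tag{7}
$$

where

$$
\zeta_i=\kappa_i\gamma_{i'}+\sum_l\beta_l\Theta(x_i,x_l)\sqrt{\Gamma(x_l)}\,\sigma'(z_l)\gamma_l,\qquad \kappa_i^2=s_i^2\chi(x_i)+\sum_l\beta_l^2m(x_i,x_l).
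$$

Here $\gamma_1,\gamma_2,\gamma_3,\gamma_{i'}$ are independent standard normals, independent of $X$. The vector $Y$ consists of these four variables and $X$. The factor $o(\varepsilon)$ is deterministic.

Suppose the claim holds at the hidden parents of $v$. At each of them, $z_i\ne0$ almost surely, so

$$
\sigma(z_{i'})-\sigma(z_i)=\varepsilon\sigma'(z_i)\zeta_i+o(\varepsilon)\quad\text{in }L^2 .
$$

Since $\mathbb E[\zeta_i\mid X]=0$, the left side has inner product $o(\varepsilon)$ with every fixed square-integrable function of $X$. This gives the assertion about $\Phi$. By (4), it also gives $R(i',j)-R(i,j)=o(\varepsilon)$ for $j\in H$. The squared $L^2$ norm of the left side is

$$
\varepsilon^2\Big(D(i,i)\kappa_i^2+2\sum_l\beta_l^2D(i,l)\Theta(x_i,x_l)^2\Gamma(x_l)\Big)+o(\varepsilon^2).
$$

Now apply (2) and (6) at $v$. The Gaussian $\hat z_{i'}-\hat z_i$ has variance $\varepsilon^2\kappa_i^2+o(\varepsilon^2)$ and covariance $o(\varepsilon)$ with $X$. The covariance of $X$ is fixed and invertible. Regression on $X$ therefore writes $\hat z_{i'}-\hat z_i$ as $\varepsilon\kappa_i\gamma_{i'}$ plus an error of size $o(\varepsilon)|Y|$.

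Also, $A(i',j)-A(i,j)=o(\varepsilon)$ for $j\in H$. At the parents $D(i',l)\to D(i,l)$, so (5) gives $A(i',l)\to\Theta(x_i,x_l)$ at $v$. Substitution into (1) proves (7) at $v$.

*Step 2: flips.* On the gate pattern $\tau$, the variable $\zeta_1$ equals a centered Gaussian $\zeta^\tau$ that is independent of $X$ and has variance

$$
\chi(x_1)\Big(s_1^2+\sum_l\beta_l^2\omega^\tau_l\Big).
$$

Condition on $Y^-$, the coordinates of $Y$ other than $\hat z_1$. Then $z_2,z_3,\zeta^\tau$ are known, and $z_1$ is Gaussian with a fixed positive variance. Its conditional density is uniformly bounded and Lipschitz.

We have $|Y|\le C(|z_1|+|Y^-|)$. By (7), on pattern $\tau$ the signs of $z_{1'}$ and $z_1+\varepsilon\zeta^\tau$ can differ only when $z_1$ lies in an interval of length $o(\varepsilon)|Y^-|$. This has probability $o(\varepsilon)$. Integrating the density between $0$ and $-\varepsilon\zeta^\tau$ now gives

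$$
\mathbb P(\text{pattern }\tau,\ z_1z_{1'}<0)=\varepsilon\rho^\tau\,\mathbb E(\zeta^\tau)_++o(\varepsilon)=\tfrac\varepsilon2J^\tau+o(\varepsilon).
$$

The same argument applies to flips of gate 2, whose leading term does not involve $s_1$.

If both gates flip, then either $|z_1|,|z_2|\le\varepsilon^{3/4}$ or some $|z_{i'}-z_i|>\varepsilon^{3/4}$. The first event has probability $O(\varepsilon^{3/2})$, because $(z_1,z_2)$ has a bounded density. The second has probability $O(\varepsilon^2)$, by (7) and eighth moments. Since $D(i,j)=2\,\mathbb P(z_i>0,z_j>0)$, the four expansions follow. ∎

Taking $\beta=0$ shows that $a(x,x)$ and $S(x,x)$ are limits of signatures with $x\ne y$. Hence $\sim_t$-equivalent vertices also have equal signatures on the diagonal.

### C.4 Isolating One Class

Define

$$
Q=(I-P)^{-1}P,\qquad \Theta_0=(I-P)^{-1}\lambda,\qquad \Gamma_0=(I-P^\top)^{-1}w .
$$

For the empty history and a unit input $x$, we have $K(x,x)=\Phi(x,x)=D(x,x)=\chi(x)=1$. Thus $\Theta(x,x)=\Theta_0$, $\Gamma(x)=\Gamma_0$ and $S(x,x)=2\Theta_0^2\Gamma_0$.

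**Lemma C.2.** *Let $B$ be a class of $\sim_t$. The functions*

$$
Q1_B,\qquad \Gamma_0^{-1}Q^\top(\Gamma_01_B),\qquad \Theta_0^{-1}Q(\Theta_01_B)
$$

*are constant on the classes of $\sim_{t+1}$. If $t<N+N'$, then also*

$$
\frac1N\sum_{B\cap V}\Gamma_0\Theta_0=\frac1{N'}\sum_{B\cap V'}\Gamma_0\Theta_0. \tag{8}
$$

*Proof. Step 1: square roots are independent.* Consider a finite sum

$$
\sum_\omega\alpha_\omega\sqrt{s_1^2+\textstyle\sum_l\beta_l^2\omega_l}
$$

over distinct $\omega\in[0,\infty)^3$. If it is constant in $s_1$ for every $\beta>0$, then all $\alpha_\omega$ vanish. Indeed, choose $\beta$ so that the numbers $\sum_l\beta_l^2\omega_l$ are distinct. Differentiate in $s_1^2$ and continue analytically leftward to the first singularity. Exactly one term blows up there, so its coefficient is zero. Remove it and repeat.

*Step 2: each class has its own square root.* Fix $\tau\in\{(1,0,1),(1,1,0)\}$ and $u\in B$. Suppose that the vector $\omega^\tau$ at $u$ equals the vector $\omega^{\tau'}$ at $u'$, identically in $(H,x_1,x_2,x_3)$. The second and third coordinates give

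$$
a_u+\tau_2S_u=a_{u'}+\tau_2'S_{u'},\qquad a_u+\tau_3S_u=a_{u'}+\tau_3'S_{u'}
$$

as functions of $(H,x,y)$. Subtracting gives $(\tau_3-\tau_2)S_u=(\tau_3'-\tau_2')S_{u'}$. Both $S_u$ and $S_{u'}$ are nonnegative and not identically zero. Since $\tau_2\ne\tau_3$, it follows that $(\tau_2',\tau_3')=(\tau_2,\tau_3)$ and $u'\in B$. The first coordinate then gives $\tau_1'=\tau_1$, because $S(x,x)>0$. Conversely, all vertices of $B$ have the same $\omega^\tau$.

By analyticity, there is an open dense set of configurations $(H,x_1,x_2,x_3)$ on which two of the finitely many vectors $\omega$ coincide only if they coincide identically. Fix such a configuration, with $\Theta(x_1,x_2)>0$ at all vertices. Step 1 lets us extract the coefficient of the square root belonging to $(B,\tau)$ from any first-order identity obtained from Lemma C.1.

*Step 3: the coefficients.* Put $\phi=c^\tau1_B$ and $Q_{ij}=(I-PD(i,j))^{-1}P$, where $D(i,j)$ acts by multiplication. Abbreviate $\chi=\chi(x_1)$, $\Gamma=\Gamma(x_1)$ and $\Theta=\Theta(x_1,x_2)$.

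For $\beta>0$, the history $H$ followed by the new batch is a history of length $t+1$. Evaluate (6) after it, at the primed inputs, and let a dot denote the coefficient of $\varepsilon$. Since $K$ changes by $o(\varepsilon)$,

$$
\dot\chi=Q_{11}[\dot D(1',1')\chi],\qquad \dot\Gamma=Q_{11}^\top[\dot D(1',1')\Gamma],\qquad \dot\Theta=Q_{12}[\dot D(1',2')\Theta].
$$

The first-order changes of $\chi(x_{2'})$ and $\Gamma(x_{2'})$ do not involve $s_1$.

The functions $\log S(x_{1'},x_{2'})$ and $\log S(x_{2'},x_{1'})$ are constant on the classes of $\sim_{t+1}$, for all $\varepsilon,s,\beta>0$. Hence so are the coefficients of our square root in their first-order terms, which are

$$
\frac{Q_{11}(\phi\chi)}\chi-2\tau_2\frac{Q_{12}(\phi\Theta)}\Theta\qquad\text{and}\qquad -\frac{Q_{11}^\top(\phi\Gamma)}\Gamma-2\tau_2\frac{Q_{12}(\phi\Theta)}\Theta. \tag{9}
$$

Next, by (2) and (5),

$$
\frac{\langle f_{1'},e_1\rangle}{\varepsilon\beta_1}=\frac1N\sum_Vw\big(D(1',1)A(1',1)+\lambda_*\Phi(1',1)\big), \tag{10}
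$$

where $A(1',1)=\lambda K(1',1)+P[D(1',1)A(1',1)]$. Because $\Gamma=w+Q_{11}^\top[D(1,1)w]$, the first-order term of (10) is

$$
\frac1N\sum_V\Gamma\,\Theta(x_1,x_1)\,\dot D(1',1).
$$

If $t<N+N'$, then $(\star)$ makes (10) equal for the two networks. Extracting the same square root gives

$$
\frac1N\sum_V\Gamma\,\Theta(x_1,x_1)\,\phi=\frac1{N'}\sum_{V'}\Gamma\,\Theta(x_1,x_1)\,\phi. \tag{11}
$$

*Step 4: return to initialization.* All quantities in (9) and (11) are continuous up to $h=0$ wherever $\Theta>0$. For $c^\tau$, this follows from the density in the proof of Lemma A.1. By density of the configurations in Step 2, we may let $h\to0$ and let $x_1,x_2,x_3$ tend to unit vectors with pairwise inner product $\varrho\in(0,1)$.

In this limit, $(z_1,z_2,z_3)$ at each vertex $u$ is Gaussian, with unit variances and a common correlation $\varrho_u\in(0,1)$. In particular $\Theta>0$ near the limit, as required. Also $\chi=1$, $\Gamma=\Gamma_0$ and $Q_{11}=Q$.

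Now let $\varrho\to1$. By induction $\varrho_u\to1$, so $Q_{12}\to Q$ and $\Theta\to\Theta_0$. Given $z_1=0$, the correlation of $z_2$ and $z_3$ is $\varrho_u/(1+\varrho_u)\to1/2$. Each of the two patterns with $\tau_2\ne\tau_3$ then has conditional probability tending to $1/6$. So $c^\tau\to1/(6\pi)$ at every vertex.

Thus (11) becomes (8). The choice $\tau=(1,0,1)$ in (9) gives the first two functions of the lemma. The choice $\tau=(1,1,0)$ then gives the third. ∎

### C.5 Completing the Proof of Theorem 1

The partitions $\sim_t$ refine one another, and $|U|=N+N'$. So $\sim_t$ equals $\sim_{t+1}$ for some $t<N+N'$. Let $\mathcal A$ be the algebra of functions constant on its classes. We show that this partition satisfies (E1) and (E2).

Since $Q$ is nilpotent, $P=Q(I+Q)^{-1}$ is a polynomial in $Q$. By Lemma C.2, $\mathcal A$ is therefore invariant under the three operators

$$
P,\qquad \Gamma_0^{-1}P^\top\Gamma_0,\qquad \Theta_0^{-1}P\,\Theta_0. \tag{12}
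$$

It also contains $\Theta_0^2\Gamma_0$, because $\sim_t$ refines $\sim_0$.

Let $\mu$ equal $\lambda_{\rm in}$ on $V$ and $\lambda_{\rm in}'$ on $V'$. Multiplication by $\mu$ commutes with $P$ and $P^\top$. We claim that $\Theta_0/\mu\in\mathcal A$.

Define the height of $v$ as the least $j$ with $(P^j1)_v=0$. Since $P^j1\in\mathcal A$, height is constant on classes. At height one, $\Theta_0=\lambda=\mu$. Let $v,v'$ belong to one class of greater height, and choose a class $B$ with $(P1_B)_v=(P1_B)_{v'}>0$. This class has smaller height, so by induction $\Theta_0/\mu$ equals a constant $\theta>0$ on it. Then

$$
\Theta_0^{-1}P(\Theta_01_B)=\theta\,\frac{\mu}{\Theta_0}\,P1_B .
$$

The left side agrees at $v$ and $v'$, so $\Theta_0/\mu$ does too. This proves the claim.

It follows that $\mu^2\Gamma_0$ is a positive element of $\mathcal A$. Conjugating the second operator in (12) by it shows that $P^\top$ preserves $\mathcal A$.

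The function $\mu\Gamma_0\Theta_0$ is also a positive element of $\mathcal A$. So (8) says that, for each class $B$,

$$
\frac{|B\cap V|}{N\lambda_{\rm in}}=\frac{|B\cap V'|}{N'\lambda_{\rm in}'} .
$$

Summing over $B$ gives $\lambda_{\rm in}=\lambda_{\rm in}'$, and hence (E1).

Now $\mu$ is constant, so $\Theta_0,\Gamma_0\in\mathcal A$. Therefore $\lambda=(I-P)\Theta_0$ and $w=(I-P^\top)\Gamma_0$ lie in $\mathcal A$. This proves (E2).

Finally, take the empty history and $|x_1|=1$ in (10), and let $\varepsilon\to0$. By $(\star)$, the average of $w(\Theta_0+\lambda_*)$ is the same for both networks. By (E1), the averages of $w\Theta_0$ and of $w$ also agree, and the latter is positive. Hence $\lambda_*=\lambda_*'$, and $G\equiv G'$. ∎

## D Remaining Proofs

*Proof of Corollary 2.* Color refinement fails to distinguish two marked DAGs exactly when they have a common stable coloring with equal class sizes. Stable means that the color of a vertex determines its number of parents and children of each color, and its adjacency to $0$ and $*$.

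Suppose $G\equiv G'$. The average of $w$ over $V$ is $N$, so $N=N'$. The set $\{P1=0\}$ is a nonempty union of classes, each meeting both graphs. On it, $\lambda$ equals $c/N$ in $V$ and $c'/N$ in $V'$. So $c=c'$, and $\deg v=N\lambda_v/c$ is constant on classes.

A vertex $v$ has $(\deg v)(P1_B)_v$ parents in $B$ and $(\deg B)(P^\top1_B)_v$ children in $B$, where $\deg B$ is the common in-degree in $B$. It is adjacent to $0$ when $(P1)_v<1$, and to $*$ when $w_v>0$. So the partition is a stable coloring with equal class sizes.

Conversely, given such a coloring and $c=c'$, the same formulas give (E1), (E2) and $\lambda_*=\lambda_*'$. Now apply Theorem 1. ∎

*Proof of Corollary 4.* Fix a candidate $G$ and a grid value $\eta$. Apply Theorem 1 to every other candidate at every grid value, absorbing the learning rates into the multipliers. On almost every stream, all of their final predictions differ from those of $G$.

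Take one such stream and replace its last labels by the predictions of $G$. This changes no prediction. Now $G$ has zero validation loss, and every other candidate has positive loss throughout the grid. By continuity, the strict inequalities persist on nearby streams. ∎

*Proof of Proposition 5.* Use two hidden layers of $4T+4$ vertices each. The input feeds every lower vertex, and every upper vertex feeds the output. In $G$, the bipartite graph between the layers is the disjoint union of a path and a cycle, each on $4T+4$ vertices. In $G'$, it is one path on $8T+8$ vertices. Both networks have $8T+7$ input-output paths, all of the same depth.

Fix the earlier residuals. By (2) and induction, the forward messages for batch $t$ at a lower vertex depend only on its ball of radius $2t$ in the bipartite graph. At an upper vertex they depend only on its ball of radius $2t+1$.

Each of the two graphs has exactly one lower endpoint and one upper endpoint. No ball of radius $2T+1$ contains both endpoints or the whole cycle. So the upper vertices of $G$ and $G'$ have the same multiset of rooted balls of this radius. By induction on $t\le T$, the predictions and residuals agree.

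In a stable coloring, the endpoints form a union of classes. Hence so do the vertices connected to an endpoint in the bipartite graph. The remaining set is the cycle, which lies entirely in $G$. The class sizes therefore cannot match, and Corollary 2 gives $G\not\equiv G'$. ∎
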